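# The Synchronization Cost of Parallel Adaptive Survivor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel adaptive survivor selection (PASS) screens $k$ simulated systems on $p$ workers by testing each system against a standard. If that standard, the best mean, were known, the workers would not need to communicate. We ask how much communication it takes to learn it. In our model, replications take unit time, outputs are independent and sub-Gaussian with known scale, and any worker may interrupt the others to synchronize.

We give a procedure that synchronizes only once, at the end, and controls the expected false elimination rate for all means. Suppose that outputs are normal, the smallest gap $\Delta$ lies in $(0,1]$, and the effective number of systems exceeds $p$ by a polylogarithmic factor. Then, as $k\to\infty$, the procedure isolates the best system in $1+o(1)$ times the time needed with a known standard. It does so with probability at least $1-\alpha-o(1)$, where $\alpha$ is the fixed error rate of the known-standard test.

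Without the size condition, $R\ge2$ synchronizations suffice, at an additional time of order $p^{1/(R-1)}/\Delta^2$ up to logarithms. This exponent is optimal in the worst case for normal outputs, fixed $R$, $k\ge p^2$, and error probability $1/(8(R+1))$, among procedures whose leading term is within logarithms of linear speedup. If synchronizations must be scheduled in advance, no number of them that is independent of the gaps gives linear speedup.

**Keywords:** stochastic simulation • ranking and selection • parallel computing • communication lower bounds

## 1. Introduction

We consider finding the largest of $k$ means $\mu_1\ge\cdots\ge\mu_k$ by simulation on $p$ parallel workers. Procedures that save replications usually compare systems often, and comparisons across workers require communication.

Pei et al. (2022) developed PASS to ease this conflict. They observe that if the standard $\mu^\star=\mu_1$ were known, each system could be tested against it separately, with no correction for multiplicity. Their procedure bi-PASS replaces $\mu^\star$ by an average over the survivors, which a master revises as jobs return. This takes at least one exchange of messages per system. The finite-sample guarantee of bi-PASS is stated for synchronized systems with equal means, and its running time is assessed by experiment.

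A basic question is left open: *how much time, and how much communication, does it cost not to know the standard?* Write
$$\Delta_i=\mu_1-\mu_i,\qquad \Delta=\Delta_2,\qquad H=\sum_{i\ge2}\Delta_i^{-2},\qquad \kappa=H\Delta^2 .$$
We call $\kappa\in[1,k-1]$ the effective number of systems. For unit-time replications and independent unit-variance normal outputs with $0<\Delta\le1$, we obtain three answers.

1. **On large problems, learning the standard is asymptotically free.** If $k\to\infty$ and $\kappa\ge p\log^4(k/\Delta)$, one final synchronization gives the error rate of known-standard PASS and its running time with leading constant one (Theorem 1 and Corollary 1).
2. **On general problems, the tradeoff has an exact exponent.** With $R\ge2$ synchronizations, the known-standard time grows by a factor arbitrarily close to one, plus a term $p^{1/(R-1)}/\Delta^2$ up to logarithms (Theorem 2). For fixed $R$, $k\ge p^2$, and a small constant error probability, no procedure whose leading term is within logarithms of $H/p$ has a smaller exponent (Theorem 3 and Corollary 2).
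3. **Interrupts and a large problem are both needed.** Suppose that synchronizations are scheduled in advance, or that $k\to\infty$ with $k=o(p\log p)$. Then time $O(H/p)$ over all gaps in $[\Delta_0,1]$ requires $\Omega(\log(1/\Delta_0))$ synchronizations (Theorem 4).

Our time bounds are deadlines that are met with the stated probability. They are not bounds in expectation. Theorems 1 and 2 also hold for sub-Gaussian outputs, and their error guarantees allow ties.

The procedure rests on two observations. First, a worker that always simulates its most optimistic system carries out the known-standard test for every standard at once. *It never needs to be told the standard, only when to stop.* Second, a random partition gives the workers nearly equal loads. When one worker has cleared its share with time to spare, against a standard it can vouch for, it may infer that the others have cleared theirs.

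Section 2 reviews related work, and Section 3 sets up the model. Section 4 presents the procedure, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Background

Hunter and Nelson (2017) and Fan et al. (2024) survey parallel ranking and selection (R&S). The procedures of Luo et al. (2015) and Ni et al. (2017) exchange information repeatedly during a run. The knockout tournaments of Zhong and Hong (2022) communicate very little and have cost linear in $k$. However, they use an indifference zone, and they pay to separate inferior systems from one another even when a far better system sits on another worker.

The closest results concern collaborative best-arm identification. Hillel et al. (2013) obtain near-linear speedup with $O(\log(1/\Delta))$ rounds, and show that a single transmission limits the worst-case speedup to about $\sqrt p$. Tao et al. (2019) give nearly tight tradeoffs between rounds and speedup. At fixed confidence, and in a suitable parameter range, they show that near-linear speedup on *every* problem takes nearly $\log(1/\Delta)$ rounds. Karpov and Zhang (2023) study the total amount of communication.

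These analyses lose logarithmic factors in the leading term, and their rounds cannot be cut short by a single worker. We allow such interrupts, and we separate the work that can be divided by $p$ from an additive serial term. The number of synchronizations then becomes independent of $k$ and the gaps, with no loss in the leading constant. For one processor, Aronow et al. (2026) and Yao et al. (2026) characterize the instance-wise sample complexity up to constants. We do not improve those bounds, which do not address communication.

Several ingredients have precedents. Optimistic sampling without a union bound appears in Jamieson et al. (2014), and the use of different confidence levels on the two sides appears in Simchowitz et al. (2017). Li et al. (2025) express the cost of a greedy rule as a sum of boundary-crossing times. Wang et al. (2020) use random allocation of arms and worker-triggered communication in regret minimization. Nested hard instances and geometric time windows come from lower bounds for limited adaptivity (Agarwal et al. 2017, Gao et al. 2019, Tao et al. 2019). The new elements are a stopping rule by which one worker certifies the progress of all, and a lemma showing that interrupts cannot be reserved for the case of a unique leader.

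## 3. Preliminaries

Let $Y_{ir}$ be the $r$th output of system $i$, and let $\bar Y_i(n)$ be the average of the first $n$ outputs. The ordering of the means is unknown to the procedure.

**Assumption 1.** *The outputs are independent, and identically distributed within each system, with $\mathrm E\,e^{z(Y_{ir}-\mu_i)}\le e^{z^2/2}$ for all real $z$.*

By *normal outputs* we mean $Y_{ir}\sim\mathrm N(\mu_i,1)$.

**Assumption 2.** *The boundary $g$ is positive, $g(n)/n$ is nonincreasing with limit zero, and for a given $\alpha\in(0,1)$ and every $i$,*
$$\Pr\{\bar Y_i(n)+g(n)/n\le\mu_i\text{ for some }n\ge1\}\le\alpha .$$

By the mixture inequality of Robbins (1970), one such boundary is
$$g(n)=\sqrt{(n+1)\,[\,2\log(1/\alpha)+\log(n+1)\,]}, \tag{1}$$
which has the form used by Pei et al. (2022).

### 3.1. The Known-Standard Benchmark

Define the *index* of system $i$ and its elimination time against a standard $\theta$ by
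$$U_i(n)=\min_{1\le r\le n}\{\bar Y_i(r)+g(r)/r\},\qquad \tau_i(\theta)=\inf\{n:U_i(n)\le\theta\},$$
with $U_i(0)=\infty$. Known-standard PASS eliminates system $i$ after $\tau_i(\mu_1)$ replications. It loses each best system with probability at most $\alpha$. Hence its expected false elimination rate (EFER), the expected fraction of best systems lost, is at most $\alpha$.

When $\Delta>0$, put
$$W(x)=\sum_{i\ge2}\mathrm E\,\tau_i(\mu_1-x).$$
Even with perfect load balancing, known-standard PASS needs expected time $W(0)/p$ to remove the inferior systems. This is our benchmark.

### 3.2. Computational Model

Time advances in unit steps. In each step, each worker may obtain one fresh replication of any system. After any step, any worker may call a *synchronization*, at which all information may be pooled. Otherwise nothing is communicated.

A worker's actions may therefore depend on the clock, on shared randomness, on the information pooled so far, and on its own outputs. The procedure may stop and announce a result only at a synchronization. We count that final synchronization, but not the distribution of the initial instructions.

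## 4. Theoretical Framework for Quiet PASS

We call our procedure *quiet PASS* (q-PASS). Fix $\eta,\beta\in(0,1/4]$ and define
$$L=\Big\lceil \frac{8}{\eta^{2}}\log\frac p\beta\Big\rceil,\qquad 
\varepsilon(n)=\max\Big\{\frac{g(n)}n,\ \sqrt{\frac4n\log\frac{4k\log_2^2(2n)}{\beta}}\Big\}. \tag{2}$$
Let $\nu(y)=\min\{n\ge1:\varepsilon(n)\le y\}$, and when $\Delta>0$ let $N=\nu(\Delta/8)$. For boundary (1), there is a universal constant $C$ such that
$$\nu(y)\le Cy^{-2}\log\frac{2k}{\alpha\beta y},\qquad 0<y\le1. \tag{3}$$

Each system is assigned independently to a uniformly random worker. Let $S_w$ be the share of worker $w$, and let $n_i$ be the current number of replications of system $i$.

Work proceeds in *cycles* $c=1,2,\ldots$ of $L$ steps each. At the end of cycle $c$, a system is *full* if $n_i=c$. A worker is *$\theta$-complete* if each of its systems is full or has index at most $\theta$. The *load* of worker $w$ is
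$$\Lambda_w(\theta,c)=\sum_{i\in S_w}\min\{\tau_i(\theta)/c,\,1\}.$$
The load is nonincreasing in both arguments, and a $\theta$-complete worker can compute it from its own data.

**Algorithm 1** (q-PASS Worker Loop, Cycle $c$)

1. Repeat $L$ times: among systems in $S_w$ with $n_i<c$, simulate one with the largest index. Idle if there is none.
2. If some system in $S_w$ is full, let $\theta$ be the largest sample mean among the full systems in $S_w$, minus $3\varepsilon(c)$.
3. If $\theta$ was set, the worker is $\theta$-complete, and $\Lambda_w(\theta,c)\le(1-\eta)L$, then the worker is *ready* and calls a synchronization. Otherwise it begins cycle $c+1$.

**Algorithm 2** (q-PASS Master, on the First Call, in Cycle $c$)

1. Stop all workers. Collect the labels and sample means of their full systems.
2. Return as survivors the full systems whose sample means are within $2\varepsilon(c)$ of the largest one reported.

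By the end of cycle $c$ a worker has made at most $Lc$ replications, so it reports at most $L$ systems.

### 4.1. EFER and Running Time with One Synchronization

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For any means, q-PASS synchronizes at most once and returns at most $pL$ survivors. It eliminates each best system with probability at most $\alpha+3\beta$, so $\mathrm{EFER}\le\alpha+3\beta$.*

*(b) Let $\Delta>0$ and $0<x\le\Delta/2$. With probability at least $1-\alpha-4\beta$, q-PASS retains system 1 and stops by time*
$$t(x)=\frac{W(x)}{(1-2\eta)\,p}+L\,\nu(x/4).$$

*(c) If also $W(0)\ge2pLN$, then (b) holds with system 1 as the only survivor.*

The proof is in Appendix A.2. The procedure does not use $x$, which may therefore be optimized. For normal outputs, the comparison can be made directly with $W(0)$.

**Corollary 1.** *Let outputs be normal, let Assumption 2 hold, and let $\Delta>0$. Then $x=\eta/\sqrt N$ is admissible in Theorem 1, and*
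$$t(x)\le(1+7\eta)\frac{W(0)}p+2L\,\nu\Big(\frac{\eta}{4\sqrt N}\Big). \tag{4}$$
*In particular, fix $\alpha$, use boundary (1), and take $\eta=\beta=\frac14(\log ek)^{-1/5}$. Consider any sequence of problems with $k\to\infty$, $0<\Delta\le1$, and $\kappa\ge p\log^4(k/\Delta)$. With probability at least $1-\alpha-o(1)$, q-PASS returns system 1 alone by time $(1+o(1))W(0)/p$.*

The proof is in Appendix A.3.

**Remark 1.** Parts (a) and (b) of Theorem 1 use only three properties of the index: it depends on the system's own outputs, it is nonincreasing, and it stays above $\mu_i$ with probability at least $1-\alpha$. Any test with these properties may be substituted, including one that adapts to each system's variance.

**Remark 2.** The conclusions about the survivors are proved simultaneously for all cycles in which some worker is ready. They therefore persist under arbitrary, even output-dependent, run times, provided that every worker reports its state at the end of the caller's cycle. Only the deadline requires unit-time replications.

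### 4.2. Selection with $R$ Synchronizations

When $\kappa$ is small, several systems may survive. Given $R\ge2$, put $p_r=\lceil p^{(R-r)/(R-1)}\rceil$. Run the following stages with fresh outputs, and stop as soon as only one system remains.

- Stage 1 is q-PASS.
- For $2\le r\le R-1$, stage $r$ is q-PASS on the survivors, with $p_r$ workers, a new random partition, the same $L$ and $\varepsilon$, and the boundary $n\varepsilon(n)$.
- In stage $R$, one worker samples the survivors in rotation. It selects a system once, at a common sample size $n$, that system's sample mean exceeds all others by $2\varepsilon(n)$.

**Theorem 2.** *Under Assumptions 1 and 2, this procedure uses at most $R$ synchronizations and has $\mathrm{EFER}\le\alpha+5R\beta$ for any means. If $0<x\le\Delta/2$, then with probability at least $1-\alpha-5R\beta$ it selects system 1 by time*
$$t(x)+5(R-1)\,LN\,p^{1/(R-1)} .$$
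*If $R\le1+\log_2p$, it sends at most $16p$ messages in total.*

**Proof.** The proofs of Theorem 1 and its lemmas remain valid when $k$ and $p$ in (2) are upper bounds on the numbers of systems and workers. By Lemma 1 in the appendix, the boundary $n\varepsilon(n)$ satisfies Assumption 2 with $\beta$ in place of $\alpha$. Thus each intermediate stage loses a surviving best system with conditional probability at most $4\beta$. On the event of Lemma 1, stage $R$ can select only a system whose mean strictly exceeds those of all other survivors. This gives the EFER bound.

Put $m=p^{1/(R-1)}$. At most $Lp_{r-1}\le2Lmp_r$ systems enter stage $r\ge2$. Suppose that system 1 is among them. By Lemma 2, their value of $W(\Delta/2)$ is at most $2Lmp_rN$. By Theorem 1(b), an intermediate stage then retains system 1 and lasts at most $4LmN+LN\le5LmN$ steps, except with probability $5\beta$. On the event of Lemma 1, stage $R$ selects system 1 by sample size $N$, and hence within $2LmN$ steps. A union bound over the stages gives the deadline.

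In each stage, a participating worker handles at most four messages: an assignment, a call, a stop signal, and a report. If $m\ge2$, then $\sum_rp_r\le4p$. ∎

## 5. Analysis of Synchronization Requirements

Throughout this section, outputs are normal. The results apply to every procedure in the model of Section 3.2, with no limit on message size. For $s,m\ge1$, we consider deadlines of the form
$$s\,H/p+m/\Delta^2. \tag{5}$$
Here $s$ measures the loss in the parallel part, and $m$ measures the serial part.

### 5.1. The Tradeoff Between Synchronization and Time

Let $\mathcal M_J$ be the set of mean vectors with a unique best system and all other gaps in $[k^{-2J},2]$.

**Theorem 3.** *Let $J\ge1$ and $1/\gamma\ge8$ be integers, let $k\ge mp$, and put $D=8\gamma^{-2}\log(p/\gamma)$. Suppose that on every $\mu\in\mathcal M_J$ a procedure selects the best system by time (5) with probability at least $1-\gamma$. If*
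$$p\ge 2sD\gamma^{-1}\lceil2mD\rceil^{J-1}, \tag{6}$$
*then its expected number of synchronizations is at least $(1-7\gamma)(J+1)$ for some $\mu\in\mathcal M_J$.*

The proof is in Appendix A.4. The idea is that a worker who finds an outstanding system must call, because that system may be the unique best. The worker lacks the time to check whether a small fraction of the other systems are equally good. If they are, the same difficulty recurs among them at a finer scale.

**Corollary 2.** *Fix $R\ge2$, let $p\ge2$ and $k\ge p^2$, and put $\gamma=1/(8(R+1))$. Call $(s,m)$ attainable if some procedure with at most $R$ synchronizations selects the best system by time (5), with probability at least $1-\gamma$, throughout $\mathcal M_R$. There is a constant $C_R$ such that*
$$s=C_R\log k,\qquad m=C_R\,p^{1/(R-1)}\log^2k$$
*is attainable, whereas every attainable pair satisfies*
$$s\,m^{R-1}\ge\frac{p}{C_R\log^Rp}.$$

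**Proof.** Apply Theorem 2 with boundary (1), $\eta=1/4$, $\alpha=\beta=\gamma/(6R)$, and $x=\Delta/2$. Lemma 2 and (3) give $W(x)\le2\sum_{i\ge2}\nu(\Delta_i/8)=O_R(H\log k)$ and $LN=O_R(\Delta^{-2}\log^2k)$. This proves attainability.

The lower bound is immediate if $m>k/p\ge p$. Otherwise apply Theorem 3 with $J=R$. Because $(1-7\gamma)(R+1)>R$, condition (6) must fail, and $D=O_R(\log p)$ gives the claim. ∎

With $J=1$ and $\gamma=1/16$, Theorem 3 also shows that one synchronization cannot serve all problems. For $m\le k/p$, it forces $s=\Omega(p/\log p)$. Thus Theorem 1(c) needs some condition on the problem.

### 5.2. Scheduled Synchronization and Small Problems

In a *slippage problem*, one mean equals $\Delta$ and the others equal zero, so $\kappa=k-1$. By Corollary 1, one synchronization suffices when $k$ exceeds $p$ by a polylogarithmic factor. Call a procedure *scheduled* if the time of each synchronization is fixed at the preceding one, or at the start for the first.

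**Theorem 4.** *Let $k\ge16$, $s\ge1$, and $0<\Delta_0\le1$. Suppose that on every slippage problem with $\Delta\in[\Delta_0,1]$ a procedure selects the best system by time $sH/p$ with probability at least $15/16$. Suppose also that*

*(i) the procedure is scheduled, or*

*(ii) $s\,e^{4sk/p}\le k/16$.*

*Then on one of these problems its expected number of synchronizations is at least*
$$\frac16\Big\lfloor\frac{\log(1/\Delta_0)}{\log(8\sqrt s)}\Big\rfloor .$$

The proof is in Appendix A.5. Case (i) follows the usual argument for batched sampling. For fixed $s$, condition (ii) eventually holds whenever $k\to\infty$ and $k=o(p\log p)$.

## 6. Concluding Remarks

On large normal problems, the efficiency of a known standard can be had without circulating any estimate of it. A stop signal and one short report per worker are enough. On general problems, further synchronizations reduce only the serial term, and Corollary 2 determines how quickly they can do so.

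The results have limits. The constants and logarithmic factors have not been tuned, and we report no experiments. On its failure event, q-PASS may never stop. When $\Delta>0$, one extra worker running the stage-$R$ rule on all $k$ systems makes stopping certain and adds at most $\beta$ to the error, but it does not give a comparable bound on expected time.

Our lower bounds count every occasion on which a message is sent, so they do not cover models in which completion signals are free. Common random numbers and standards other than $\mu_1$ are not treated.

## Appendix. Proofs

### A.1. Three Lemmas

**Lemma 1.** *The function $\varepsilon$ is nonincreasing with limit zero. The event $\mathcal E=\{|\bar Y_i(n)-\mu_i|<\varepsilon(n)\text{ for all }i,n\}$ has probability at least $1-\beta$.*

**Proof.** Let $h(n)=\log(4k\log_2^2(2n)/\beta)$. For $n\ge1$ we have $nh'(n)=2/\log(2n)<\log32\le h(n)$, so $h(n)/n$ decreases. Its limit is zero. With Assumption 2, this proves the first claim.

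For $2^{j-1}\le n<2^j$ we have $n\varepsilon(n)\ge\sqrt{2^{j+1}\log(4kj^2/\beta)}$. By the sub-Gaussian maximal inequality, a given system violates the bound in this range with probability at most $\beta/(2kj^2)$. Sum over $j\ge1$ and over the systems. ∎

**Lemma 2.** *If $\Delta_i>0$, $0\le x\le\Delta_i/2$, and $M\ge\nu(\Delta_i/8)$ is an integer, then $\mathrm E(\tau_i(\mu_1-x)-M)^+\le M/k$.*

**Proof.** For $n\ge M$, the event $\tau_i(\mu_1-x)>n$ implies
$$\bar Y_i(n)-\mu_i>\Delta_i/2-\varepsilon(n)\ge3\varepsilon(M).$$
Because $M\varepsilon(M)^2\ge4\log(4k)$, this has probability at most $e^{-9n\varepsilon(M)^2/2}\le(4k)^{-18n/M}$. The sum over $n\ge M$ is at most $M\sum_{j\ge1}(4k)^{-18j}\le M/k$. ∎

For the analysis, let every worker continue Step 1 of Algorithm 1 forever.

**Lemma 3.** *On every sample path and for every $\theta$, worker $w$ is $\theta$-complete at the end of cycle $c$ if and only if $\Lambda_w(\theta,c)\le L$.*

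**Proof.** Call a system *open* if its index exceeds $\theta$, that is, if $n_i<\tau_i(\theta)$. Completeness means that every open system is full. In that case $n_i\ge\min\{\tau_i(\theta),c\}$ for all $i\in S_w$. Since $\sum_{i\in S_w}n_i\le Lc$, the load is at most $L$.

Next, completeness persists. A complete worker has at most $L$ open systems, because they are all full. In the next cycle these have priority over all other systems, so each receives one replication and is full again. No system ever reopens.

Now suppose that the worker is not complete at the end of cycle $c$. Then it was not complete at the end of any cycle $c'\le c$. So in each such cycle some system was open and eligible throughout, and every step went to an open system. It follows that $\sum_{i\in S_w}n_i=Lc$ and that $n_i\le\min\{\tau_i(\theta),c\}$ for all $i\in S_w$. The inequality is strict for an open system that is not full, so $\Lambda_w(\theta,c)>L$. ∎

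### A.2. Proof of Theorem 1

Let $X$ be a sum of independent $[0,1]$-valued variables, let $d=\eta L/2$, and let $d\le a\le L-d$. The Chernoff bounds give
$$\mathrm EX\le a\ \Rightarrow\ \Pr\{X\ge a+d\}\le\beta/p,\qquad \mathrm EX\ge a\ \Rightarrow\ \Pr\{X\le a-d\}\le\beta/p, \tag{7}$$
because both probabilities are at most $e^{-d^2/(2L)}=e^{-\eta^2L/8}$. Note also that $d\ge1$.

*Part (a).* Put $\Lambda_w(c)=\Lambda_w(\mu_1-2\varepsilon(c),c)$. This is nonincreasing in $c$. Because both assignments and outputs are independent across systems, it is a sum of $k$ independent $[0,1]$-valued variables. Its mean $\lambda(c)$ does not depend on $w$. Let
$$c^*=\inf\{c:\lambda(c)\le L-d\}\in\{1,2,\ldots,\infty\}.$$

For $c<c^*$, the events $\{\Lambda_w(c)\le(1-\eta)L\}$ increase with $c$, and by (7) each has probability at most $\beta/p$. Their union therefore has probability at most $\beta/p$. If $c^*<\infty$, then (7) also gives $\Pr\{\Lambda_w(c^*)>L\}\le\beta/p$. Thus there is an event $\mathcal F$, of probability at least $1-2\beta$, on which every worker satisfies
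$$\Lambda_w(c)>(1-\eta)L\ \text{ for } c<c^*,\qquad \Lambda_w(c)\le L\ \text{ for } c\ge c^*. \tag{8}$$

Suppose that $\mathcal E\cap\mathcal F$ holds and that worker $w$ is ready in cycle $c$. Its value of $\theta$ is less than $\mu_1-2\varepsilon(c)$, so
$$\Lambda_w(c)\le\Lambda_w(\theta,c)\le(1-\eta)L.$$
By (8), $c\ge c^*$. By (8) again and Lemma 3, *every* worker is $(\mu_1-2\varepsilon(c))$-complete.

Let $j$ be a best system, and let $\mathcal G_j$ be the event that its index always exceeds $\mu_1$. By Assumption 2, $\Pr(\mathcal G_j)\ge1-\alpha$. On $\mathcal G_j$, completeness forces $j$ to be full. Its sample mean exceeds $\mu_1-\varepsilon(c)$, and every reported mean is below $\mu_1+\varepsilon(c)$. Hence $j$ is not eliminated on $\mathcal E\cap\mathcal F\cap\mathcal G_j$. The bounds on synchronizations and survivors hold by construction.

*Part (b).* By Lemma 2, $W(x)<\infty$. Put
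$$\bar c=\max\Big\{\Big\lceil\frac{W(x)}{(1-2\eta)pL}\Big\rceil,\ \nu(x/4)\Big\},$$
so that $L\bar c\le t(x)$. Condition on the worker $w$ that holds system 1. The other systems contribute to $\Lambda_w(\mu_1-x,\bar c)$ a sum with mean at most $W(x)/(p\bar c)\le(1-2\eta)L$. By (7), with probability at least $1-\beta$,
$$\Lambda_w(\mu_1-x,\bar c)\le1+(1-2\eta)L+d\le(1-\eta)L. \tag{9}$$

Suppose that (9) and $\mathcal E\cap\mathcal F\cap\mathcal G_1$ hold. By Lemma 3, worker $w$ is $(\mu_1-x)$-complete at the end of cycle $\bar c$, so system 1 is full. The worker's value of $\theta$ therefore exceeds $\mu_1-4\varepsilon(\bar c)\ge\mu_1-x$. By (9), monotonicity of the load, and Lemma 3, the worker is ready. Thus the procedure stops by cycle $\bar c$, and system 1 survives by the proof of (a).

*Part (c).* Lemma 2 with $M=N$ gives
$$\lambda(N)\ge\frac1{pN}\sum_{i\ge2}\mathrm E\min\{\tau_i(\mu_1),N\}\ge\frac{W(0)-N}{pN}\ge L .$$
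Hence $c^*>N$. On the event used in (b), the stopping cycle $c\ge c^*$ therefore has $\varepsilon(c)\le\Delta/8$. Every full inferior system trails system 1 by more than $\Delta-2\varepsilon(c)>2\varepsilon(c)$, and is eliminated. ∎

### A.3. Proof of Corollary 1

Since $N^{-1/2}\le\varepsilon(N)\le\Delta/8$, the value $x=\eta/\sqrt N$ is admissible, and $\nu(x/4)\ge N$.

Fix $i\ge2$ and put $\sigma=\min\{\tau_i(\mu_1),N\}$. Lowering the standard by $y$ has the same effect as raising the mean by $y$. Thus $f(y)=\mathrm E\min\{\tau_i(\mu_1-y),N\}$ is the expectation of the bounded stopping time $\sigma$ under mean $\mu_i+y$. Let $Z_n$ be the centered partial sums under that mean. Differentiating the normal likelihood, then using the Cauchy–Schwarz inequality and Wald's identity, gives
$$f'(y)=\mathrm E[\sigma Z_\sigma]\le\sqrt{\mathrm E\sigma^2\,\mathrm EZ_\sigma^2}\le\sqrt N\,f(y).$$
So $f(x)\le e^\eta f(0)$, and Lemma 2 yields $W(x)\le e^\eta W(0)+N$. Inequality (4) follows because $e^\eta/(1-2\eta)\le1+7\eta$ and $2N\le L\nu(x/4)$.

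For the asymptotic claim, note that a normal system with mean $\mu_1$ fails the known-standard test with probability at most $\alpha$. A change of measure, Jensen's inequality, and Wald's identity give $\alpha\ge\exp(-\Delta_i^2\,\mathrm E\tau_i(\mu_1)/2)$. Hence $W(0)\ge2H\log(1/\alpha)$.

Put $\ell=\log(k/\Delta)$. The size condition gives $W(0)/p=\Omega(\ell^4/\Delta^2)$ and, for large $k$, $p\le k$. By (2) and (3),
$$L=O(\eta^{-2}\ell),\qquad N=O(\ell/\Delta^2),\qquad \nu(x/4)=O(\eta^{-2}\ell^2/\Delta^2).$$
Because $\eta^{-4}=O(\ell^{4/5})$, both $LN$ and $L\nu(x/4)$ are $o(W(0)/p)$. Theorem 1(c) therefore applies for large $k$, and (4) is $(1+o(1))W(0)/p$. ∎

### A.4. Proof of Theorem 3

Fix the entire history up to some time, including the procedure's randomness, and consider the next $u$ steps. The *solo run* of worker $w$ is what it would do in these steps if no other worker called. Let $A_w$ be the event that it calls during its solo run. For any fixed means, the solo runs are independent. A synchronization occurs in these steps exactly when $A=\bigcup_wA_w$ occurs.

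**Lemma 4.** *Let $B$ be an independent random set of systems that contains each system with probability at most $q$. If $q\delta^2u\le1/D$, then for any means $\mu$ in force during these steps,*
$$\mathrm E_B\Pr\nolimits_{\mu+\delta1_B}(A)\ge\Pr\nolimits_\mu(A)-2\gamma .$$

**Proof.** Put $a_w=\Pr_\mu(A_w)$ and $b_w=\Pr_{\mu+\delta1_B}(A_w)$, and let $V=\{w:a_w\ge\gamma/p\}$. Fix $B$ and $w\in V$. Let $n$ be the number of replications that the solo run takes from $B$, and let $Z$ be the sum of those outputs, centered under $\mu$. Write $\bar n$ and $\bar Z$ for their conditional means under $\mu$, given $A_w$.

The likelihood ratio is $e^{\delta Z-\delta^2n/2}$, so Jensen's inequality gives
$$b_w/a_w\ge\exp(\delta\bar Z-\delta^2\bar n/2).$$
For $z>0$ we have $\mathrm E_\mu e^{-zZ-z^2n/2}=1$. Restricting to $A_w$ and using Jensen's inequality again gives $-z\bar Z-z^2\bar n/2\le\log(1/a_w)$. Optimizing over $z$ yields $-\bar Z\le\sqrt{2\bar n\log(p/\gamma)}$. Therefore
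$$\min\{1,b_w/a_w\}\ge1-\delta^2\bar n/2-\sqrt{2\delta^2\bar n\log(p/\gamma)} .$$
The law of the solo run under $\mu$ does not depend on $B$, so $\mathrm E_B\bar n\le qu$. By concavity of the square root,
$$\mathrm E_B\min\{1,b_w/a_w\}\ge1-\frac1{2D}-\frac\gamma2\ge1-\gamma. \tag{10}$$

Represent the calls by independent uniform variables $\xi_w$. Worker $w$ calls under the first law if $\xi_w\le a_w$, and under the second if $\xi_w\le b_w$. Let $\pi_w$ be the probability that $w$ is the lowest-numbered member of $V$ with $\xi_w\le a_w$. Then $\pi_w$ does not depend on $B$, and
$$\sum_{w\in V}\pi_w\ge\Pr\nolimits_\mu(A)-\gamma,\qquad \Pr\nolimits_{\mu+\delta1_B}(A)\ge\sum_{w\in V}\pi_w\min\{1,b_w/a_w\}.$$
Average over $B$ and apply (10). ∎

*The hard problems.* Let $K=\lceil2mD\rceil$. Put $k_0=k$, $k_r=\gamma^{-1}K^{J-r}$ for $1\le r\le J$, and $k_{J+1}=1$. By (6), $k_1\le p/(2sD)<k$. Draw a uniformly random chain
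$$\{1,\ldots,k\}=T_0\supset T_1\supset\cdots\supset T_{J+1}=\{i^*\},\qquad |T_r|=k_r .$$
With $\delta_r=k^{-2(r-1)}$ and $\mu^{(0)}=0$, define for $1\le r\le J+1$
$$\mu^{(r)}=\sum_{l\le r}\delta_l1_{T_l},\qquad \tilde\mu^{(r)}=\mu^{(r-1)}+\delta_r1_{\{i^*\}} .$$
Each $\tilde\mu^{(r)}$ belongs to $\mathcal M_J$, and so does $\mu^{(J+1)}=\tilde\mu^{(J+1)}$.

The problem $\tilde\mu^{(r)}$ has $k_{r-1}-1$ gaps equal to $\delta_r$, and its other positive gaps are at least $k^2\delta_r$. Hence it has $H\le k_{r-1}/\delta_r^2$. Its deadline (5) is at most $u_r$, where
$$u_1=\frac{2sk}{p\,\delta_1^2},\qquad u_r=\frac{2m}{\delta_r^2}\quad(r\ge2).$$
Put $u_0=0$. Since $2s\le p\le k$ and $mp\le k$, we have $2\le u_r\delta_r^2\le k^2/p$ for $r\ge1$. In particular, the $u_r$ increase.

We use the following comparison several times:

(∗) Changing the means by at most $2\delta_{r+1}$ each, during the steps up to time $u_r$ only, changes the probability of any event by at most $\gamma$.

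Indeed, the Kullback–Leibler divergence is at most $2pu_r\delta_{r+1}^2\le2/k^2$. By Pinsker's inequality, the total variation distance is at most $1/k\le\gamma$.

*One synchronization per window.* Fix $1\le r\le J+1$, and let $A^{(r)}$ be the event that a synchronization occurs in $(u_{r-1},u_r]$. Define two laws under which the means are $\mu^{(r-1)}$ up to time $u_{r-1}$. Afterwards the means are $\tilde\mu^{(r)}$ under $Q$, and $\mu^{(r)}$ under $Q'$. All probabilities are averaged over the chain.

By the hypothesis and (∗), under $Q$ the procedure selects $i^*$ by time $u_r$ with probability at least $1-2\gamma$. Given $T_1,\ldots,T_{r-1}$ and the history up to $u_{r-1}$, the label $i^*$ is uniform on $T_{r-1}$. So it is selected by time $u_{r-1}$ with probability at most $1/k_{r-1}\le\gamma$. Selection requires a synchronization, and therefore $Q(A^{(r)})\ge1-3\gamma$.

Now condition also on $i^*$. The set $B=T_r\setminus\{i^*\}$ contains each system with probability at most $q=(k_r-1)/(k_{r-1}-1)\le k_r/k_{r-1}$, and $\mu^{(r)}=\tilde\mu^{(r)}+\delta_r1_B$. The quantity $q\delta_r^2u_r$ is at most $2sk_1/p$ when $r=1$, at most $2m/K$ when $2\le r\le J$, and zero when $r=J+1$. In each case it is at most $1/D$. Lemma 4 gives $Q'(A^{(r)})\ge1-5\gamma$.

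Apply (∗) once to pass from $Q'$ to the constant means $\mu^{(r)}$, and once more to pass to $\mu^{(J+1)}$ up to time $u_r$. Under $\mu^{(J+1)}$, the event $A^{(r)}$ then has probability at least $1-7\gamma$.

The $J+1$ windows are disjoint. Hence the expected number of synchronizations, averaged over the chain, is at least $(1-7\gamma)(J+1)$. Some chain attains at least this average. ∎

### A.5. Proof of Theorem 4

Let $J$ be the integer part appearing in the theorem. Put $\delta_r=(8\sqrt s)^{-(r-1)}$, $v=sk/p$, $u_r=v/\delta_r^2$, and $u_0=0$. Note that $\delta_{J+1}\ge\Delta_0$. Let $P_0$ be the law with all means zero, and let the best system $i^*$ be uniformly distributed.

Consider the history up to time $u_r$ under a gap $\delta\le\delta_{r+1}$. The divergence of $P_0$ from this law, averaged over $i^*$, is at most $\delta^2pu_r/(2k)\le1/128$. By Pinsker's and Jensen's inequalities,

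(∗∗) the average total variation distance between the two histories is at most $1/16$.

Fix $1\le r\le J$ and define $A^{(r)}$ as in Appendix A.4. Let $Q$ have zero means up to time $u_{r-1}$ and means $\delta_r1_{\{i^*\}}$ afterwards. The hypothesis, (∗∗), and the probability at most $1/k$ of guessing $i^*$ by time $u_{r-1}$ give $Q(A^{(r)})\ge13/16$. We claim that $P_0(A^{(r)})\ge1/4$.

In case (i), the event $A^{(r)}$ is determined by the history up to $u_{r-1}$. Hence $P_0(A^{(r)})=Q(A^{(r)})$.

In case (ii), condition on that history and consider the solo run of worker $w$ under $P_0$. Let $Z_i(t)$ be the likelihood ratio for the means $\delta_r1_{\{i\}}$ after $t$ steps, and put $V_t=\sum_i\mathrm E(Z_i(t)-1)^2$. Each $Z_i$ is a martingale, and at most one of them moves at each step. Therefore $\mathrm{Var}\sum_iZ_i(t)=V_t$.

A step on system $I$ multiplies $Z_I$ by an independent factor with mean one and variance $e^{\delta_r^2}-1\le2\delta_r^2$. Since $Z_I^2\le2+2\sum_i(Z_i-1)^2$,
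$$V_{t+1}-V_t\le4\delta_r^2(1+V_t).$$
Thus $V_t\le e^{4v}-1\le4ve^{4v}$ throughout the window.

Let $a_w$ and $b_w$ be the conditional probabilities that the solo run calls under $P_0$ and $Q$, respectively. The likelihood ratio between these laws is $k^{-1}\sum_iZ_i$, so the Cauchy–Schwarz inequality gives
$$b_w\le a_w+\sqrt{4a_wve^{4v}/k^2}\le2a_w+ve^{4v}/k^2 .$$
Summing over workers and using (ii), we get, conditionally on the history,
$$Q(A^{(r)})\le2\sum_wa_w+\frac1{16}.$$
Under $P_0$ the solo runs are independent, and $1-e^{-z/2}\ge z/3$ on $[0,1]$. Therefore, still conditionally,
$$P_0(A^{(r)})\ge1-e^{-\sum_wa_w}\ge\frac13\Big(Q(A^{(r)})-\frac1{16}\Big).$$
The history has the same law under $P_0$ and $Q$, so averaging over it proves the claim.

Finally, take the gap $\delta_{J+1}$. By (∗∗), each of the $J$ disjoint windows contains a synchronization with probability at least $1/4-1/16>1/6$, on average over $i^*$. Some choice of $i^*$ gives the stated bound. ∎
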